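# Limits of Payment-Free Data Sharing in Federated Learning with Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy shaping (Karimireddy, Guo and Jordan, 2022) uses no payments, yet leads agents with known costs to generate more data than they would alone. We determine how much of this gain survives when costs are private. Suppose each cost, conditioned on the others, has a non-increasing density on $(0,\infty)$. Then no payment-free, Bayesian incentive compatible, ex post individually rational mechanism collects more data in expectation than the agents would *without collaborating*. This holds for any number of agents and allows correlated costs. For smooth, strictly concave learning curves and individually viable agents with finite expected data, the condition is also necessary. For i.i.d. costs in a compact subset of $(0,\infty)$ and power-law curves of exponent $\alpha$, we determine the optimal expected total under interim participation up to an additive $O(n^{-\alpha})$ data points, and attain it by accuracy shaping. Finally, with $K$ individually viable cost types and many agents, the threefold gain of the square-root learning curve falls to $1+(4+o(1))/K$ in the worst case.

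## 1 Introduction

A trained model can be copied for free, so a federated learning server can use it as a currency. Karimireddy, Guo and Jordan (2022), henceforth KGJ, showed how much this currency buys. A server that knows the agents' costs can tie the accuracy each agent receives to the data it supplies. In their running example, every member of a large federation then generates three times as much data as it would alone. Tasks that no single agent can afford become solvable.

Costs, however, are rarely verifiable. KGJ treat the case of two possible costs and report that their conclusions largely carry over. With more cost types, a reward meant for one type is also available to every cheaper type, which can use it as a reason to work less. This leads to our main question:

> *When costs are private, how much more data can any payment-free mechanism collect than the agents would generate on their own?*

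**Motivating example.** A consortium of hospitals labels medical images. The market price of a label is public, but each hospital can do the work internally at some private fraction of that price. Suppose the coordinator regards these fractions as independent and uniform. It may solicit reports, run lotteries, negotiate over many rounds and degrade models at will. We show that, as long as hospitals are free not to join, none of this yields a single additional label in expectation.

### 1.1 Contribution and summary of results

- **No gain from any mechanism** (Theorem 3.3). If an agent's cost has a non-increasing density on $(0,\infty)$ given the other costs, no incentive compatible, ex post individually rational mechanism raises its expected contribution. For independent costs, interim individual rationality suffices.
- **The condition is exact** (Theorem 3.4). For every $n\ge2$ and every joint prior that violates it, some mechanism does collect more. This needs a smooth, strictly concave curve, individually viable costs and finite expected data.
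- **The optimum for i.i.d. costs** (Theorems 4.1 and 4.2). Data per agent is at most what a lone agent would generate if the cost distribution were replaced by its least concave majorant. For power-law curves and compactly supported positive costs, we find the optimal total, which is of order $n$, to within $o(1)$ data points.
- **The effect of the number of types** (Theorem 4.3). For power-law curves, viable costs and many agents, we compute the exact worst-case gain with $K$ types. We also correct the two-type rule of KGJ, which can lose a factor approaching two (Remark 4.4).

### 1.2 Related Work

**Incentives for data sharing.** Accuracy shaping has been extended to diverse data and richer utilities (Huang et al., 2023; Bornstein et al., 2023). Bornstein et al. (2024) elicit private costs using payments. Wang et al. (2025) design contracts with model rewards for finitely many private cost types through a convex program. Hakim et al. (2026) give a truthful exchange rule without money and study its Pareto optimality. The lower bounds of Clinton et al. (2025) concern welfare when costs are public and data can be fabricated. We know of no earlier characterization of the priors under which data sharing can increase data generation.

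**Screening with outside options.** If costs were independent and the server already owned a perfect model, our problem would be single-agent screening with a type-dependent outside option (Jullien, 2000). Dworczak and Muir (2024) solve the linear case by extending the ironing of Myerson (1981), and Augias and Uhe (2025) describe its extreme points. The upper bound of Theorem 4.1 and the independent case of Theorem 3.3 are explicit instances of that theory, and the ironing idea is theirs. The shape of the type density plays a related role in rating design (Xiao, 2024). Our main results concern two features absent from the single-agent problem: costs may be correlated, and rewards must be produced from the contributions themselves.

**Correlation and public goods.** Correlation usually helps a designer (Crémer and McLean, 1988). Even under ex post participation, Bayesian mechanisms can beat dominant-strategy ones by an unbounded factor (Fu et al., 2018). Theorem 3.3 therefore does not follow by conditioning on the other agents. For excludable public goods, Norman (2004) shows that fixed fees are approximately optimal in large economies. Theorem 4.2 is in that spirit, but its error vanishes in total and not only per agent.

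## 2 Modeling an Agent with a Private Cost

### 2.1 Learning problem

We use the model of KGJ. Training on $m\ge0$ data points gives accuracy $a(m)=\max(0,b(m))$, where $b$ is concave and non-decreasing. The function $a$ is continuous, $a(0)=0$, and $A:=\lim_{m\to\infty}a(m)\in(0,1]$. Write $\ell(m):=A-a(m)$ for the excess error. We call $a$ *regular* if $b$ is twice continuously differentiable on $(0,\infty)$ with $b'>0>b''$.

### 2.2 Agent's objective and outside option

An agent with cost $c>0$ who generates $m$ points and receives accuracy $x$ has utility $x-cm$. Equivalently, it minimizes its *burden* $A-x+cm$. Alone, it obtains

$$L^*(c):=\min_{m\ge0}\{\ell(m)+cm\},\qquad u^*(c):=A-L^*(c).$$

Let $m^*(c)$ be the largest minimizer. The function $L^*$ is concave, non-decreasing and at most $A$, with $L^*(0+)=0$. Its left derivative is $m^*$, so

$$L^*(c)=\int_0^c m^*(t)\,dt. \tag{1}$$

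A cost is *viable* if $c<\kappa:=\sup_{m>0}a(m)/m$. For regular $a$ and viable $c$ we have $b'(m^*(c))=c$. Hence $m^*$ has a continuous negative derivative on $(0,\kappa)$.

**Example 2.1 (Power laws).** Let $b(m)=A-\beta m^{-\alpha}$ with $\alpha,\beta>0$, and put $\gamma:=\alpha/(1+\alpha)$. For viable $c$,

$$m^*(c)=(\alpha\beta/c)^{1-\gamma},\qquad L^*(c)=c\,m^*(c)/\gamma .$$

The *running example* of KGJ has $\alpha=1/2$ and $\beta=2\sqrt k$, so $\gamma=1/3$ and $\kappa=A^3/(27k)$.

## 3 Modeling Multiple Agents and the Failure of Data Sharing

### 3.1 Interaction between agents and server

The costs $\mathbf c=(c_1,\dots,c_n)$ are drawn from a common prior, and agent $i$ observes only $c_i$. A *mechanism* measurably assigns a possibly random outcome $(m_i,x_i)_{i\le n}$ to each report profile in $(0,\infty)^n$. Outcomes must be feasible:

$$m_i\ge0,\qquad 0\le x_i\le a(M),\qquad M:=\textstyle\sum_jm_j .$$

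**Definition 3.1 (Incentive constraints).** With utilities averaged over the mechanism's randomness, a mechanism is:

- *Bayesian incentive compatible (BIC)* if, for every $i$ and almost every $c_i$, a truthful report maximizes expected utility given $c_i$ when the others are truthful;
- *interim individually rational (IR)* if that expected utility is almost surely at least $u^*(c_i)$;
- *ex post IR* if a truthful agent gets at least $u^*(c_i)$ whatever the others report.

By the revelation principle, BIC and interim IR cover every Bayes–Nash equilibrium of every payment-free protocol that agents may decline to join. (If a report lies outside the protocol's type space, let everyone train alone.) Ex post IR lets an agent also withdraw after the reports are announced.

The mechanisms of KGJ use no reports. Agents contribute simultaneously, and a published map returns accuracies with $a(m_i)\le x_i\le a(M)$. We call these *shaping mechanisms*. Their equilibria are interim IR, since an agent can always contribute $m^*(c_i)$.

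**Remark 3.2 (Known costs).** If the server sees $\mathbf c$, ex post IR caps agent $i$'s contribution at $L^*(c_i)/c_i$. Conversely, let $S=\sum_jm^*(c_j)$. It is feasible to give accuracy $a(S)$ in return for $(a(S)-u^*(c_i))/c_i\ge m^*(c_i)$ points. So for i.i.d. viable costs, the known-cost optimum per agent tends to $\mathbb E[L^*(c)/c]$ by monotone convergence. For a power law this is $\mathbb E[m^*(c)]/\gamma$, the threefold gain of the running example.

### 3.2 Non-increasing cost densities

**Theorem 3.3 (No mechanism increases data).** *Suppose that, given $\mathbf c_{-i}=y$, the cost $c_i$ has a density $f(t\mid y)$. Suppose also that $e^{\lambda t}f(t\mid y)$ is non-increasing in $t\in(0,\infty)$ for a fixed $\lambda\ge0$. Then every BIC, ex post IR mechanism satisfies*

$$\mathbb E[m_i]+\lambda\,\mathbb E\big[x_i-c_im_i-u^*(c_i)\big]\le\mathbb E[m^*(c_i)].$$

*If $c_i$ is independent of $\mathbf c_{-i}$, interim IR suffices.*

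The case $\lambda=0$ covers $c_i=\theta_iU_i$, where the scales $\theta_i>0$ are arbitrarily correlated and the $U_i$ are uniform on $(0,1)$, independently of everything else. For independent exponential costs of rate $\lambda$, sharing is actively harmful to data generation. Every unit of expected utility that collaboration gives an agent removes at least $\lambda$ data points.

The proof uses only one deviation, a slight overstatement of cost, and it uses feasibility only through $x_i\le A$. The theorem therefore holds even if the server already owns a perfect model.

**Theorem 3.4 (Characterization).** *Let $a$ be regular and $n\ge2$. Take any prior on $(0,\kappa)^n$ with $\mathbb E[m^*(c_i)]<\infty$ for all $i$. The following are equivalent.*

1. *No BIC, ex post IR mechanism has $\mathbb E[M]>\sum_i\mathbb E[m^*(c_i)]$.*
2. *For each $i$, the law of $c_i$ given $\mathbf c_{-i}$ almost surely has a non-increasing density on $(0,\infty)$.*

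With correlated costs, ex post IR cannot be weakened to interim IR (Appendix A.3).

**Corollary 3.5 (Training alone is asymptotically minimax).** *Fix a power law. On every profile of viable costs, training alone collects at least a fraction $\gamma$ of the known-cost optimum. For any $\varepsilon>0$ and all large $n$, no mechanism that is truthful at every profile and ex post IR guarantees a fraction $\gamma+\varepsilon$ on all such profiles.*

*Proof.* The first claim is the cap in Remark 3.2. For the second, draw costs independently and uniformly from $(0,\kappa)$. The mechanism is BIC, so it collects at most $n\mathbb E[m^*]$ in expectation. The expected known-cost optimum is $(1-o(1))\,n\mathbb E[m^*]/\gamma$. ∎

**Example 3.6 (Minimum viability is not overcome).** Take the running example with difficulty $k=n\sqrt{\ln n}$ and i.i.d. costs uniform on $(0,1)$. By Theorem 3.3 and (1), every BIC, interim IR mechanism has $\mathbb E[M]\le nA$. Positive accuracy requires $M>4k/A^2$, so Markov's inequality gives

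$$\Pr[a(M)>0]\le \frac{A^3}{4\sqrt{\ln n}}\to0 .$$

Now let costs be known, and fix $x\in(0,A)$. With probability tending to one, all costs exceed $\kappa$ and $\sum_i1/c_i\ge\frac12n\ln n$. The latter follows from Chebyshev's inequality, since $\min(1/c_i,n)$ has mean $1+\ln n$ and variance at most $2n$. On this event, offering accuracy $x$ for $x/c_i$ points is IR, and it is feasible for large $n$. Private costs thus turn a nearly perfect model into a worthless one.

## 4 Accuracy Shaping with Unverifiable Costs

### 4.1 Data maximization for i.i.d. costs

Let costs be i.i.d. with distribution function $F$ on $(0,\infty)$. Let $\mathrm{OPT}_n$ be the supremum of $\mathbb E[M]$ over BIC, interim IR mechanisms. Let $\mathrm{SHAPE}_n\le\mathrm{OPT}_n$ be the supremum over shaping mechanisms and their Bayes–Nash equilibria. With $\bar F$ the least concave majorant of $F$ on $(0,\infty)$, define

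$$V(F):=\int_0^\infty m^*(c)\,d\bar F(c).$$

**Theorem 4.1 (Data per agent).** *For every $n$, $\mathrm{OPT}_n\le nV(F)$. If $a(m)<A$ for all $m$, then $\mathrm{SHAPE}_n/n\to V(F)$.*

So the most a server can do is make agents behave like lone agents whose costs are drawn from $\bar F$.

For finite $n$ the pooled model is imperfect, which weakens incentives. Reports might then help, because the server could demand more data exactly when the agents who value accuracy most are present. The next theorem shows that all such coordination is eventually worth less than one data point in total.

**Theorem 4.2 (Total data up to a vanishing error).** *Let $a$ be a power law and let $F$ have compact support in $(0,\infty)$. Put $V=V(F)$ and $R=\max_{t>0}F(t)/t$. For large $n$, the equation*

$$M_n=n\big(V-R\beta M_n^{-\alpha}\big) \tag{2}$$

*has a unique solution $M_n\ge nV/2$, and*

$$M_n-O(n^{-\alpha})\le\mathrm{SHAPE}_n\le\mathrm{OPT}_n\le M_n+O(n^{-\alpha}).$$

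*The constants depend only on $a$ and $F$.*

For a point mass at $c$ we have $V=L^*(c)/c$ and $R=1/c$. Then (2) becomes $cM_n/n=a(M_n)-u^*(c)$, the known-cost equation of KGJ. In both theorems the lower bound is attained by a mechanism of the form

$$x_i=a(m_i)+\pi(m_i)\big(a(M)-a(m_i)\big),\qquad \pi(m_i)\in[0,1]. \tag{3}$$

### 4.2 Number and range of cost types

The *gain* of a prior is $V(F)/\mathbb E[m^*(c)]$, the factor by which a large federation can increase data generation. For power laws and viable costs, the corresponding factor with known costs is $1/\gamma$.

**Theorem 4.3 (Exact worst-case gain).** *Let $a$ be a power law, and consider priors on $(0,\kappa)$.*

1. *The least gain among priors with at most $K$ support points is $1/\sigma_K$, where*
$$\sigma_0=0,\qquad\sigma_K=\frac{\alpha+\sigma_{K-1}^{1+\alpha}}{1+\alpha}.$$
*As $K\to\infty$, $1/\sigma_K=1+(2+o(1))/(\alpha K)$.*
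2. *The least gain among priors supported in $[c,Hc]\subset(0,\kappa)$ is $\big(1-(1-\gamma)H^{-\gamma}\big)^{-1}$.*

In the running example, the worst-case gains for $K=1,\dots,5$ are approximately $3,\ 2.17,\ 1.84,\ 1.67,\ 1.56$. Two types always retain over 72% of the known-cost data. This explains why the two-type analysis of KGJ gives no sign of Theorem 3.3.

**Remark 4.4 (The two-type rule).** Let the cost be $\underline c$ with probability $p$ and $\bar c>\underline c$ otherwise. Pooling and separating the two types yield, per agent,

$$P=\frac{L^*(\bar c)}{\bar c},\qquad Q=p\,\frac{L^*(\underline c)}{\underline c}+(1-p)\,\frac{L^*(\bar c)-L^*(\underline c)}{\bar c-\underline c}.$$

Computing $\bar F$ gives $V=P$ if $p\le\underline c/\bar c$, and $V=Q$ otherwise. In the limit of an unlimited pool of data, the rule of KGJ yields $Q$ whenever $p\ge\underline c/(\underline c+\bar c)$ (their Remark B.2). Its claimed optimality (their Theorem B.1) therefore fails between these two thresholds whenever $a<A$ everywhere, since

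$$P-Q=\frac{\underline c-p\bar c}{\bar c-\underline c}\left(\frac{L^*(\underline c)}{\underline c}-\frac{L^*(\bar c)}{\bar c}\right)>0 .$$

In this window $p/\underline c\ge1/(2\bar c)$ and $(1-p)/(\bar c-\underline c)\ge1/\bar c$, so $P\le2Q$. The factor two is approached with $p=1/2$ and $\bar c\downarrow\underline c>\kappa$.

## 5 Discussion

With private costs, the power of accuracy as a currency comes from non-concavity of the cost distribution. A known cost is an extreme case of non-concavity. Under uniform costs starting at zero, or exponential costs, the power vanishes. Sharing can still give agents better models, but it cannot make them generate more data in expectation.

Our results have limits. The exact impossibility needs costs arbitrarily close to zero, and Theorem 4.3 quantifies what remains otherwise. We assume linear costs, and that agents do not observe one another's costs. The upper bounds hold in every equilibrium, while the constructions exhibit one equilibrium and do not claim uniqueness. For correlated priors we characterize when a gain is possible, but its optimal size remains open.

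# Appendix

## A Proofs from Section 3 (Failure of Data Sharing)

### A.1 Proof of Theorem 3.3

Write $c=c_i$ and $y=\mathbf c_{-i}$. We may assume $\mathbb E[m^*(c)]<\infty$. Let $m(t,y)$ and $x(t,y)$ be agent $i$'s expected contribution and accuracy at reports $(t,y)$. Define

$$\Lambda(t,y)=A-x(t,y)+t\,m(t,y),\qquad \rho(t,y)=L^*(t)-\Lambda(t,y).$$

Thus $\rho$ is the utility gained over training alone. Feasibility and ex post IR give, everywhere,

$$0\le t\,m(t,y)\le\Lambda(t,y)\le L^*(t)\le A. \tag{4}$$

In the independent case with interim IR, take $f$ to be the marginal density and replace $m$ and $x$ by their averages over $y$. At any $t$ where interim IR fails, substitute the outcome of training alone. These $t$ have probability zero. By interim IR, the substitution creates no profitable deviation for almost every type. So BIC and (4) hold in this case too.

Fix $\delta>0$. Type $c$ reporting $c+\delta$ bears the burden $\Lambda(c+\delta,y)-\delta m(c+\delta,y)$. Averaging BIC over $c$ gives

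$$\delta\,\mathbb E[m(c+\delta,y)]\le\mathbb E[\Lambda(c+\delta,y)]-\mathbb E[\Lambda(c,y)]. \tag{5}$$

All three terms are finite by (4). For $t>\delta$, put

$$g(t,y):=f(t-\delta\mid y)-f(t\mid y)\ \ge\ \lambda\delta f(t\mid y)\ \ge\ 0 .$$

For any measurable $\varphi\ge0$, a change of variables gives

$$\mathbb E[\varphi(c+\delta,y)]=\mathbb E[\varphi(c,y);\,c>\delta]+\mathbb E_y\!\int_\delta^\infty\!\varphi\, g\,dt. \tag{6}$$

Apply (6) to $m$ and $\Lambda$ in (5), using $\Lambda\ge0$. Then apply it to $L^*$, using $\rho\ge0$:

$$\begin{aligned}
\delta\,\mathbb E[m;\,c>\delta]&\le\mathbb E_y\!\int_\delta^\infty(L^*-\rho)\,g\,dt\\
&\le\mathbb E[L^*(c+\delta)]-\mathbb E[L^*(c);\,c>\delta]-\lambda\delta\,\mathbb E[\rho;\,c>\delta].
\end{aligned}$$

By concavity, $L^*(c+\delta)-L^*(c)\le\delta m^*(c)$. Also $L^*(c+\delta)\le2L^*(\delta)$ when $c\le\delta$. Therefore

$$\mathbb E[m+\lambda\rho;\,c>\delta]\le\mathbb E[m^*(c)]+\frac2\delta L^*(\delta)\Pr[c\le\delta].$$

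Both $m^*$ and the marginal density $f_i$ of $c$ are non-increasing. By (1) and Chebyshev's integral inequality,

$$\frac1\delta L^*(\delta)\Pr[c\le\delta]=\frac1\delta\int_0^\delta m^*\int_0^\delta f_i\ \le\ \int_0^\delta m^*f_i .$$

The right side tends to $0$ with $\delta$, because $\mathbb E[m^*(c)]<\infty$. Monotone convergence completes the proof. ∎

### A.2 Proof of Theorem 3.4

Statement 2 implies statement 1 by Theorem 3.3 with $\lambda=0$. A jointly measurable density is given by the left derivative of the conditional distribution function.

For the converse, given $0<s<t<\kappa$, consider the *offer* of accuracy $x$ in return for $q$ points, where

$$q=\frac{L^*(t)-L^*(s)}{t-s},\qquad x=u^*(t)+tq. \tag{7}$$

As a function of the cost, its burden is the line through $(s,L^*(s))$ and $(t,L^*(t))$. By concavity, types in $[s,t]$ weakly prefer the offer to training alone. All other types weakly prefer training alone.

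**Lemma A.1.** *Let $G$ be the distribution function of a law on $(0,\kappa)$, and suppose $G$ is not concave on $(0,\infty)$. For every $\Delta>0$ there are rationals $0<s<t<\kappa$ with*

$$x<a(q+\Delta)\qquad\text{and}\qquad D(s,t):=\int_{(s,t]}(q-m^*)\,dG>0 .$$

*Proof.* If $[s,t]$ shrinks to a point $c_0\in(0,\kappa)$, then $q\to m^*(c_0)$ and $x\to a(m^*(c_0))<a(m^*(c_0)+\Delta)$. Moreover, $q$ and $x$ are continuous in $(s,t)$, and $D$ is right-continuous. It therefore suffices to find real intervals with $D>0$ that shrink to such a point.

Suppose $G$ has an atom at $c_0$. Take $t=c_0$ and let $s\uparrow c_0$. Then

$$q-m^*(c_0)=\big(\tfrac12+o(1)\big)\,|(m^*)'(c_0)|\,(t-s).$$

On $(s,t)$ the integrand is $O(t-s)$ and the mass tends to zero. The atom dominates, so $D>0$ eventually.

Suppose instead that $G$ is continuous. It cannot be concave on $(0,\kappa)$, since it would then be concave on $(0,\infty)$. So on some $[s_0,t_0]\subset(0,\kappa)$, a strictly convex quadratic $\phi$ agrees with $G$ at the endpoints and exceeds it somewhere. Let $c_0$ minimize $G-\phi$ on this interval. It is an interior point, and on $[s_0,t_0]$,

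$$\psi(c):=G(c)-G(c_0)-\phi'(c_0)(c-c_0)\ \ge\ \tfrac12\phi''\cdot(c-c_0)^2 .$$

For small $\eta>0$, let $(s,t)$ be the component of $\{\psi<\eta\}$ containing $c_0$. It shrinks to $c_0$ as $\eta\to0$, and $\psi(s)=\psi(t)=\eta$. The chord of $G$ over $[s,t]$ therefore exceeds $G$ by $\eta-\psi$. Since $q$ is the mean of $m^*$ on $[s,t]$, integration by parts gives

$$D(s,t)=\int_s^tm^*\,d(\eta-\psi)=\int_s^t(\eta-\psi)\,\big(-(m^*)'\big)\,dc>0 .\qquad∎$$

Now suppose statement 2 fails for agent $i$. With positive probability over $y=\mathbf c_{-i}$, the conditional distribution function $G_y$ of $c_i$ is not concave. Apply the lemma with $\Delta(y)=\sum_{j\ne i}m^*(y_j)>0$. There are countably many rational pairs, so a single pair $(s,t)$ satisfies both conclusions on a measurable set $Y$ of positive probability.

Give agent $i$ the offer (7) when it reports a cost in $(s,t]$ and the other reports lie in $Y$. In every other case, and for every other agent, a report $r$ leads to the outcome $(m^*(r),a(m^*(r)))$.

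This mechanism is feasible, because the others supply $\Delta(y)$ points. It is truthful at every profile and ex post IR, by the observation following (7). Its expected total exceeds $\sum_j\mathbb E[m^*(c_j)]$ by $\mathbb E[D_y(s,t);\,y\in Y]>0$. ∎

### A.3 Interim IR is not enough under correlation

Let $a$ be regular with $\kappa>2$, and let $(c_1,c_2)$ be uniform on $(0,2)^2\setminus[1,2)^2$. Both conditional densities are non-increasing. Choose $s<1<t$ so close to $1$ that the offer (7) satisfies $x<a(q+m^*(1))$.

Agent 2 always gets the outcome of training alone. So does agent 1, with two exceptions:

- if the reports satisfy $r_1\in[1,t]$ and $r_2<1$, it gets the offer;
- if $r_1,r_2\ge1$, it must supply $2/s$ points and gets accuracy zero.

Types $c_1\ge1$ never face the penalty, and types below $s$ do not want the offer. A type in $[s,1)$ that reports $r_1\ge1$ is penalized with probability $1/2$ and has negative expected utility. So the mechanism is BIC and interim IR. It collects more than training alone, since $q$ exceeds the mean of $m^*$ on $[1,t]$.

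## B Proofs from Section 4 (Accuracy Shaping with Unverifiable Costs)

### B.1 Preliminaries

Let $\mathcal L$ be the class of bounded, concave, non-decreasing functions on $(0,\infty)$ that tend to $0$ at $0$. It contains $L^*$. It also contains $\bar F$, because $t\mapsto F(\delta)+t/\delta$ majorizes $F$ for every $\delta>0$.

For $L\in\mathcal L$, let $L'$ denote the left derivative, and define a measure $\nu_L$ by $\nu_L([c,\infty))=L'(c)$. For $L,G\in\mathcal L$, Tonelli's theorem gives

$$L(c)=\int\min(c,t)\,d\nu_L(t),\qquad\mathbb E[L'(c)]=\int F\,d\nu_L,\qquad\int G\,d\nu_L=\int L\,d\nu_G. \tag{8}$$

Likewise $V=\int\bar F\,d\nu_{L^*}=\int L^*\,d\nu_{\bar F}$. Hence, for $L\in\mathcal L$ and $\sigma\ge0$,

$$L\le\sigma L^*\quad\Longrightarrow\quad\mathbb E[L'(c)]\le\int\bar F\,d\nu_L=\int L\,d\nu_{\bar F}\le\sigma V. \tag{9}$$

Let $\mathcal C=\{t>0:F(t)=\bar F(t)\}$. Since $F$ is upper semicontinuous, $\mathcal C$ is closed in $(0,\infty)$. Call the components of its complement *gaps*. On each gap $\bar F$ is affine, since otherwise a short chord would give a smaller concave majorant.

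Every gap is bounded. On an unbounded gap we would have $\bar F=1$. If its left endpoint were in $\mathcal C$, then $F=1$ on the gap, a contradiction. If that endpoint were $0$, we would contradict $\bar F(0+)=0$.

Let $\bar L$ equal $L^*$ on $\mathcal C$ and interpolate linearly across gaps, with value $0$ at $0$. Its derivative is $m^*$ averaged over each gap, so $\bar L\in\mathcal L$ and $\bar L\le L^*$. Both $\nu_{\bar L}$ and $\nu_{\bar F}$ are carried by $\mathcal C$. By (8),

$$\mathbb E[\bar L'(c)]=\int\bar F\,d\nu_{\bar L}=\int\bar L\,d\nu_{\bar F}=V. \tag{10}$$

### B.2 An upper bound and a construction

The first lemma charges a mechanism for the error of its pooled model.

**Lemma B.1.** *Let $h:(0,\infty)\to[0,1]$ be measurable and satisfy*

$$F(t)+t\,\mathbb E[h(c)/c;\,c>t]\le\bar F(t)\quad\text{for all }t>0. \tag{11}$$

*Then every BIC, interim IR mechanism has $\mathbb E\big[m_i+\ell(M)\,h(c_i)/c_i\big]\le V$ for each $i$.*

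*Proof.* Let $T(r)$ and $e(r)$ be the expectations of $m_i$ and $A-x_i$ when agent $i$ reports $r$. Set

$$L(t)=\min\Big\{L^*(t),\ \inf_r\big(e(r)+tT(r)\big)\Big\}.$$

Then $L\in\mathcal L$ and $L\le L^*$. BIC and interim IR give $L(c)=e(c)+cT(c)$ for almost every $c$. For such $c$, the number $T(c)$ is a supergradient of $L$ at $c$, so $T(c)\le L'(c)$. By (8),

$$\begin{aligned}
T(c)+\frac{h(c)}c\,e(c)&=(1-h(c))\,T(c)+h(c)\frac{L(c)}c\\
&\le\int\Big(\mathbf 1_{c\le t}+t\,\frac{h(c)}c\,\mathbf 1_{c>t}\Big)d\nu_L(t).
\end{aligned}$$

By (11) and (9), the expectation of the right side is at most $\int\bar F\,d\nu_L\le V$. Finally, feasibility gives $e(c_i)\ge\mathbb E[\ell(M)\mid c_i]$. ∎

For the construction, assume $a<A$ everywhere. Fix $\theta\in\mathcal C$ and $0<\eta<\ell(m^*(\theta))$. Put $q=(L^*(\theta)-\eta)/\theta$, so that $q>m^*(\theta)$. Define

$$L(t)=\begin{cases}\min\{L^*(t),\,\eta+qt\},&t\le\theta,\\ \bar L(t),&t\ge\theta,\end{cases}\qquad T=L',\qquad S=\sum_{j=2}^nT(c_j).$$

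At $\theta$ the left slope is $q$ and the right slope is at most $m^*(\theta)$. Thus $L\in\mathcal L$, $L\le L^*$, and $T\ge q$ on $(0,\theta]$. Consequently

$$\mathbb E[T(c)]\ge qF(\theta)+\mathbb E[\bar L'(c);\,c>\theta]. \tag{12}$$

If $\theta=\min\mathcal C$, then $\bar L'=L^*(\theta)/\theta$ on $(0,\theta]$. In that case (10) gives

$$\mathbb E[T(c)]\ge V-\eta F(\theta)/\theta. \tag{13}$$

**Lemma B.2.** *If $\mathbb E[\ell(S)]\le\eta$, then the contributions $m_i=T(c_i)$ form a Bayes–Nash equilibrium of a shaping mechanism of the form (3).*

*Proof.* Define the target and the available accuracy by

$$\xi(m)=A-\sup_{t>0}\{L(t)-tm\},\qquad \hat a(m)=\mathbb E[a(m+S)].$$

Since $L(t)\le L^*(t)\le\ell(m)+tm$, we have $\xi\ge a$. In (3), take $\pi=\min\{1,(\xi-a)/(\hat a-a)\}$, with $\pi=0$ where $\hat a=a$.

If the others follow $T$, contributing $m$ yields expected accuracy $\min\{\xi(m),\hat a(m)\}$. Type $c$ therefore gets utility at most $\xi(m)-cm\le A-L(c)$. At $m=T(c)$ the last inequality is an equality. It remains to check that $\xi(T(c))\le\hat a(T(c))$, that is,

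$$\mathbb E[\ell(T(c)+S)]\le L(c)-cT(c).$$

For $c\le\theta$, the right side is $\eta$ or $\ell(T(c))$, according to which branch of $L$ supplies the left derivative. For $c>\theta$ it is at least its value $\eta$ at $\theta$, since the intercepts of tangents to a concave function are non-decreasing. The inequality holds in each case. ∎

### B.3 Proof of Theorem 4.1

The upper bound is Lemma B.1 with $h=0$.

For the lower bound, fix $\theta$ and $\eta$. We have $T(c)\ge q>0$ with probability at least $F(\theta)=\bar F(\theta)>0$. So $S\to\infty$ almost surely, and Lemma B.2 gives $\mathrm{SHAPE}_n\ge n\mathbb E[T(c)]$ for large $n$.

If $\mathcal C$ has a minimum, take it as $\theta$ and let $\eta\to0$ in (13). Otherwise let $\theta\to0$ within $\mathcal C$, and use (12) and (10). ∎

### B.4 Proof of Theorem 4.2

Let $c_0>0$ be the least point of the support. Since $\mathcal C\subset[c_0,\infty)$, the minimum $\theta=\min\mathcal C$ exists. On $(0,\theta]$ we have $\bar F(t)=tF(\theta)/\theta$, and concavity gives $F(\theta)/\theta=R$. Also $0<V\le RA$.

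Put $\Gamma(\mu)=\mu+nR\beta\mu^{-\alpha}$. For large $n$ we have $\Gamma'\ge\frac12$ on $[nV/2,\infty)$, and $\Gamma(nV/2)<nV<\Gamma(nV)$. This gives the unique solution $M_n$ of (2).

**Upper bound.** Since $\mathbb E[1/c;\,c\le\theta]\ge R$, there is a least $\tau\le\theta$ with $\mathbb E[1/c;\,c\le\tau]\ge R$. Let $h=1$ below $\tau$ and $h=0$ above it. Choose $h(\tau)\in[0,1]$ so that $\mathbb E[h(c)/c]=R$.

Condition (11) is immediate for $t\ge\tau$. For $t<\tau$, its left side is

$$F(t)+t\big(R-\mathbb E[1/c;\,c\le t]\big)\le tR=\bar F(t).$$

Let $Z=\frac1{nR}\sum_ih(c_i)/c_i$. Then $\mathbb E[Z]=1$ and $\operatorname{Var}Z\le1/(nRc_0)$. Take any BIC, interim IR mechanism, and write $\mu=\mathbb E[M]$. Summing Lemma B.1 over the agents gives

$$\mu+nR\,\mathbb E[Z\,\ell(M)]\le nV. \tag{14}$$

The mechanism may correlate $M$ with $Z$ arbitrarily, so we use a pointwise inequality. For $z,s\ge0$ and $B\ge1+2\alpha$,

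$$z\min(B,s^{-\alpha})+\alpha s\ \ge\ z+\alpha z(2-z). \tag{15}$$

If the minimum is $B$, this follows from $zB\ge z+2\alpha z$. Otherwise, for $z>0$, the weighted AM–GM inequality and the convexity of $z^{-\gamma}$ give

$$zs^{-\alpha}+\alpha s\ge(1+\alpha)z^{1-\gamma}\ge(1+\alpha)z\big(1-\gamma(z-1)\big)=z+\alpha z(2-z).$$

The case $z=0$ is trivial.

We may assume $\mu\ge M_n$. Then $B:=A\mu^\alpha/\beta\ge1+2\alpha$ for large $n$, and $\ell(M)=\beta\mu^{-\alpha}\min(B,(M/\mu)^{-\alpha})$. Take expectations in (15) with $z=Z$ and $s=M/\mu$:

$$\mathbb E[Z\,\ell(M)]\ge\beta\mu^{-\alpha}(1-\alpha\operatorname{Var}Z).$$

Substituting in (14) gives $\Gamma(\mu)\le\Gamma(M_n)+\alpha\beta\mu^{-\alpha}/c_0$. Hence

$$\mu\le M_n+\frac{2\alpha\beta}{c_0}(nV/2)^{-\alpha}.$$

**Lower bound.** Use the construction with this $\theta$ and with $\eta=\beta M_n^{-\alpha}+Cn^{-1-\alpha}$, where the constant $C$ is chosen below. For large $n$ we have $\eta<\ell(m^*(\theta))$, as required. By (13) and (2),

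$$n\,\mathbb E[T(c)]\ge M_n-RCn^{-\alpha}. \tag{16}$$

Each summand of $S$ lies in $[0,1/c_0]$, because $T(c)\le L(c)/c$. So for large $n$,

$$\bar s:=\mathbb E[S]\ge M_n-1-1/c_0,\qquad\operatorname{Var}S\le n/c_0^2 .$$

By Taylor's theorem there is a constant $C_1=C_1(\alpha,\beta)>0$ such that, for $s\ge\bar s/2$,

$$\ell(s)\le\beta s^{-\alpha}\le\beta\bar s^{-\alpha}-\alpha\beta\bar s^{-\alpha-1}(s-\bar s)+C_1\bar s^{-\alpha-2}(s-\bar s)^2 .$$

For $s<\bar s/2$, the rightmost expression is non-negative and $\ell(s)\le1$. Hoeffding's inequality gives $\Pr[S<\bar s/2]\le\exp(-\Omega(n))$. Therefore

$$\mathbb E[\ell(S)]\le\beta\bar s^{-\alpha}+O(n^{-1-\alpha})\le\beta M_n^{-\alpha}+C_2n^{-1-\alpha},$$

where $C_2$ does not depend on $C$. Choose $C=C_2$. Then Lemma B.2 applies, and (16) is the claimed bound. ∎

### B.5 Proof of Theorem 4.3

On $(0,\kappa)$ we have $L^*(t)\propto t^\gamma$ and $t\,m^*(t)=\gamma L^*(t)$.

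**Part 1.** The map $\sigma\mapsto(\alpha+\sigma^{1+\alpha})/(1+\alpha)$ sends each $\sigma\in[0,1)$ into $(\sigma,1)$, so $\sigma_K\uparrow1$. Differentiating in $r$ shows that

$$\max_{0\le r\le1}\big\{\sigma_{j-1}r^\gamma+\gamma(1-r)\big\}=\sigma_j,\quad\text{attained at }r=\sigma_{j-1}^{1+\alpha}. \tag{17}$$

Let the support be contained in $t_1<\dots<t_K<\kappa$, and put $t_0=0$. Define $L\in\mathcal L$ by $L'=m^*(t_j)$ on $(t_{j-1},t_j]$ and $L'=0$ beyond $t_K$. Then $\mathbb E[L'(c)]=\mathbb E[m^*(c)]$.

We show by induction that $L\le\sigma_jL^*$ on $(0,t_j]$. For $t\in(t_{j-1},t_j]$ and $r=t_{j-1}/t$,

$$L(t)\le\sigma_{j-1}L^*(t_{j-1})+(t-t_{j-1})m^*(t)=\big(\sigma_{j-1}r^\gamma+\gamma(1-r)\big)L^*(t)\le\sigma_jL^*(t).$$

Since $L$ is constant beyond $t_K$, we have $L\le\sigma_KL^*$ everywhere. By (9), $\mathbb E[m^*(c)]\le\sigma_KV$.

For equality, choose $t_{j-1}/t_j=\sigma_{j-1}^{1+\alpha}$ and $F(t_j)=t_j/t_K$. Then $\bar F$ is uniform on $(0,t_K)$, so $V=L^*(t_K)/t_K$. By (17), $\mathbb E[m^*(c)]=L(t_K)/t_K=\sigma_KV$.

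Finally, $\varepsilon_K=1-\sigma_K$ satisfies $\varepsilon_K=\varepsilon_{K-1}-\frac\alpha2\varepsilon_{K-1}^2+O(\varepsilon_{K-1}^3)$. Hence $1/\varepsilon_K-1/\varepsilon_{K-1}\to\alpha/2$, which gives $\varepsilon_K\sim2/(\alpha K)$.

**Part 2.** Put $\sigma=1-(1-\gamma)H^{-\gamma}\ge\gamma$. Define $L\in\mathcal L$ by $L'(t)=m^*(\max(t,c))$ for $t\le Hc$, and $L'=0$ beyond $Hc$.

For $t\le c$ we have $L(t)\le t\,m^*(t)=\gamma L^*(t)$. For $t\in[c,Hc]$,

$$L(t)=L^*(t)-(1-\gamma)L^*(c)\le\sigma L^*(t),$$

with equality at $Hc$. Since $L'=m^*$ on the support, (9) gives $\mathbb E[m^*]\le\sigma V$.

Equality holds for the law of $\max(c,HcU)$ with $U$ uniform on $(0,1)$. For this law $\bar F$ is uniform on $(0,Hc)$, so $V=L^*(Hc)/(Hc)$ and $\mathbb E[m^*]=L(Hc)/(Hc)=\sigma V$. ∎
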